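# Recovering a Markov Random Field from Its Conditional Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial modal regression models the most likely value at a site given its neighbors, and leaves the rest of the conditional distribution unspecified. We prove that in a smooth Markov random field only one number is left unspecified. If the mode responds to more than two neighbors, with nonzero slopes and full range, then the conditional modes determine all conditional distributions up to a single temperature parameter. We give a reconstruction formula and an exact compatibility criterion. Linear modes force a Gaussian conditional autoregression, and additive modes force a Besag auto-model. For stationary fields, every regular parametric modal autoregression is therefore estimable at the root-$n$ rate, and the additive one at the rate of additive mean regression, without mixing or moment conditions. Identification extends to irregular sites and to analytic fields with multimodal conditional densities.

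## 1 Introduction

Modal regression restricts only the location of the peak of the conditional density (Lee, 1989; Kemp and Santos Silva, 2012; Yao and Li, 2014). The errors may be skewed, heavy-tailed and heteroskedastic. The cost is slow convergence: with three derivatives the usual rate is $n^{-2/7}$, which is already optimal for the mode of a single density (Romano, 1988).

Wang and Yao (to appear) carried this approach to mixing random fields on $\mathbb Z^N$. With $\tilde n$ sites, they report the rate $\tilde n^{-2/7}$ for a linear model and the oracle rate $\tilde n^{-1/4}$ for an additive one. In Section S5 of their supplement they propose additive models for the conditional mode of a site given its nearest neighbors.

That proposal raises a question with no counterpart for independent data. Every observation is now both a response and a covariate, and all the conditional distributions must come from one joint law. Which modal functions are then possible, and how much do they leave undetermined?

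We answer this for finite-range Markov random fields. For a site $i$, write
$$m_i(y)=\mathrm{Mode}(Y_i\mid Y_j=y_j,\ j\ne i).$$
Under the conditions of Subsection 2-1, two fields with the same functions $m_i$ have conditional densities related by
$$\tilde f_i\propto f_i^{\,\beta},$$
with one constant $\beta>0$ for all sites and all configurations. We assume neither stationarity, nor pairwise interaction, nor a known interaction range. Skewness, tails and heteroskedasticity are thus all encoded in the modal function. A model for the mode supplies its own likelihood, which improves the two rates above to $\tilde n^{-1/2}$ and $\tilde n^{-2/5}$ in this class of fields.

The classical results start from more information. Brook (1964) recovered a joint density from its full conditional densities. Besag (1974) derived the auto-models by assuming exponential-family conditionals and pairwise interaction. Arnold et al. (2008) characterized bivariate laws by a conditional mode function together with one entire family of conditionals. Conditional modes are also best responses in a graphical potential game (Babichenko and Tamuz, 2016), and Morris and Ui (2004) studied when finite games have the same best responses to all beliefs.

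The closest mathematics is the inverse problem of the calculus of variations, since the equations $y_i=m_i(y)$ are Euler–Lagrange equations. Fels (1996) solved that problem for scalar fourth-order differential equations. Gubbiotti (2019) treated scalar recurrences of even order above two. Gubbiotti (2020) classified a family of fourth-order recurrences and found their Lagrangians up to a constant factor and a total difference. Our proof shares with these works on recurrences the idea of eliminating extreme variables. To our knowledge, the identification theorem for lattices and graphs and its statistical consequences are new.

Section 2 states the main results, and Section 3 examines their conditions. Section 4 classifies additive models, Section 5 treats estimation, and Section 6 gives extensions. The proofs of the theorems are in Section 7.

## 2 Spatial Modal Autoregression

This section constructs the conditional densities from the conditional modes.

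### 2-1 Model and Conditions

Let $Y=(Y_i)_{i\in\mathbb Z^N}$, $N\ge1$, be a real random field, and write $\partial_j=\partial/\partial y_j$.

**C1.** There are $C^2$ functions $\Phi_A(y_A)$, indexed by finite sets $A$ of uniformly bounded diameter, with the following property. For every finite $\Lambda$, the function $\exp\{-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A\}$ is integrable in $y_\Lambda$, and its normalization $f_\Lambda$ is the conditional density of $Y_\Lambda$ given the other variables.

**C2.** The function $m_i$ depends only on the coordinates in $\mathcal N_i=i+S$. The set $S=-S\subset\mathbb Z^N\setminus\{0\}$ is finite, generates $\mathbb Z^N$, and has more than two elements.

**C3.** Each $m_i$ is $C^1$. For $j\in\mathcal N_i$, the slope $\partial_jm_i$ never vanishes, and $y_j\mapsto m_i(y)$ maps $\mathbb R$ onto $\mathbb R$ whatever the other coordinates are.

We call $(\Phi_A)$ the potential. The conditional scores $s_i=-\partial_i\log f_i=\sum_{A\ni i}\partial_i\Phi_A$ satisfy
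$$s_{ij}:=\partial_js_i=\partial_is_j. \tag{2.1}$$
A *score system* is any family of $C^1$ functions satisfying (2.1) in which $s_i$ depends only on the coordinates within a fixed distance of $i$. If $m_i$ is the conditional mode, then
$$s_i=0\quad\text{on}\quad M_i=\{y:y_i=m_i(y)\}. \tag{2.2}$$
Our proofs use only (2.2), so they also apply when $m_i$ is assumed to be merely a local mode.

### 2-2 Identification and Compatibility

Fix a linear functional $\lambda$ that is injective on $\mathbb Z^N$, and let $p$ maximize it over $S$. By C2 we can choose $q\in S$ with $0<\lambda(q)<\lambda(p)$. Put
$$d=p-q,\qquad P=\mathrm{conv}(S)\cap\mathbb Z^N,\qquad D=P\cap(p+P).$$
Let $L\ge1$ be the smallest integer with $D\cap(D-Ld)=\emptyset$. For nearest neighbors and $N\ge2$, we have $D=\{0,p\}$ and $L=1$.

For $j\in\mathcal N_i$, condition C3 gives a unique point $\pi_{i,j}y\in M_i$ that differs from $y$ at most in coordinate $j$. Let $\sigma_i(y)$ be coordinate $i+p$ of $\pi_{i,i+p}y$. Let $y^{[i]}$ agree with $y$ on $i+D$ and be zero elsewhere. Define
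$$R_i(y)=\left|\frac{\partial_{i+p}m_i}{\partial_{i+q}m_i}\right|(\pi_{i,i-p}y)\;\left|\frac{\partial_{i}m_{i+q}}{\partial_{i-d}m_{i+q}}\right|(\pi_{i+q,i+q+p}y),\qquad W_i(y)=\prod_{l=0}^{L-1}R_{i-ld}(y^{[i]}),$$
$$\Psi_i(y)=\mathrm{sgn}(\partial_{i+p}m_i)\int_{y_{i+p}}^{\sigma_i(y)}W_i(y)\big|_{y_{i+p}=v}\,dv. \tag{2.3}$$
The function $\Psi_i$ is computed from the modes alone. It depends only on the coordinates in $i+P$, and it has the sign of $y_i-m_i(y)$.

**Theorem 2.1 (Identification by the Mode).** *Let $(m_i)$ satisfy C2 and C3.*

*(i) If a field satisfying C1 has conditional modes $m_i$, then $s_i=\beta_i\Psi_i$ for constants $\beta_i>0$.*

*(ii) If two fields satisfying C1 have these modes, then there is one constant $\beta>0$ such that $\tilde f_\Lambda\propto f_\Lambda^{\,\beta}$ for every finite $\Lambda$.*

*(iii) There is a finite-range $C^2$ potential for which each $m_i$ is the unique minimizer of $y_i\mapsto\sum_{A\ni i}\Phi_A$ if and only if the $\Psi_i$ are $C^1$ and, for some positive constants $\beta_i$,*
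$$\beta_i\,\partial_j\Psi_i=\beta_j\,\partial_i\Psi_j\qquad\text{for all } i,j. \tag{2.4}$$

Part (i) is a modal counterpart of Brook's formula. It also shows that the conditional densities are unimodal and that interactions cannot reach beyond $\mathrm{conv}(S)$. The constant in part (ii) cannot be removed, because raising a density to a power does not move its mode. Part (iii) concerns potentials: as for any Gibbs model, the existence and uniqueness of an infinite-volume law are separate matters.

### 2-3 Linear and Nearly Linear Modes

The reconstruction is stable, so its consequences do not depend on an exact functional form.

**Theorem 2.2 (Non-Gaussian Errors Require Nonlinear Modes).** *Assume C1–C3, and suppose that $\sup|\partial_jm_i|\le\kappa\inf|\partial_jm_i|$ for all $i$ and $j\in\mathcal N_i$. Put $K=\kappa^{4L+1}$. There are constants $\tau_i>0$ such that, for all $x$ and $y$,*
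$$e^{-K\tau_ix^2/2}\le\frac{f_i(m_i(y)+x\mid y)}{f_i(m_i(y)\mid y)}\le e^{-\tau_ix^2/2}.$$
*The error $\varepsilon_i=Y_i-m_i(Y)$ satisfies*
$$\big|\mathbb E(\varepsilon_i\mid Y_j,\,j\ne i)\big|\le\frac{K-1}{K+1}\,\mathbb E(|\varepsilon_i|\mid Y_j,\,j\ne i).$$
*In particular, if $m_i=a_i+\sum_{j\in\mathcal N_i}b_{ij}y_j$ with all $b_{ij}\ne0$, then $f_i$ is the $N(m_i,1/\tau_i)$ density and $\tau_ib_{ij}=\tau_jb_{ji}$.*

Slopes bounded above and away from zero therefore exclude heavy tails, and nearly constant slopes force the mode to be close to the mean. Since stationarity is not needed, the theorem also applies conditionally on exogenous covariates, with $a_i$ any function of them.

## 3 Comments on Conditions C1–C3

Condition C1 is the Hammersley–Clifford form of a Markov field with smooth positive densities. The conditions admit many skewed models. For example, the energy $\sum_iV(y_i)-b\sum_{\{i,j\}:\,j\in\mathcal N_i}y_iy_j$, with $b\ne0$ and $\inf V''>|b||S|$, has modes $(V')^{-1}(b\sum_{j\in\mathcal N_i}y_j)$.

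Each of the next three examples has linear modes and non-Gaussian conditional densities. Each shows that one hypothesis of Theorems 2.1 and 2.2 cannot be dropped.

*Two neighbors are not enough.* On $\mathbb Z$, let $Y_i=c^3Y_{i-1}+e_i$, with $0<c<1$ and independent innovations of density proportional to $e^{-x^4}$. Then $s_i=4(e_i^3-c^3e_{i+1}^3)$, so the mode solves the linear equation $e_i=ce_{i+1}$. Gaussian innovations of variance $c^{2i}$ give exactly the same modes.

*Lipschitz potentials are not enough.* Put $e_j(y)=y_j-b\sum_{k\in S}y_{j+k}$, with $0<|b|<1/|S|$. Let $Y$ be the stationary linear field for which the $e_j(Y)$ are independent standard Laplace variables. A finitely supported shift of $Y$ shifts finitely many innovations, and comparing likelihood ratios shows that $Y$ has the potentials $|e_j|$. As a function of $y_i$, the energy is $|e_i|$ plus a function with Lipschitz constant at most $|b||S|<1$. The mode therefore solves $e_i=0$.

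*Exponentially decaying interaction is not enough.* Take nearest neighbors on a discrete torus of dimension $N\ge2$ and side at least three, with graph distance $|j-i|$. Define $e_j$ as above, with $0<|b|\le1/(16N)$. Let $V\not\equiv0$ be smooth and supported in $[1,2]$. Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Consider the energy
$$\frac12\sum_jy_je_j+\epsilon\sum_i\Phi^{(i)},\qquad \Phi^{(i)}=V(y_i)\prod_{j\ne i}\chi(2^{-|j-i|}y_j).$$
If $\partial_j\Phi^{(i)}\ne0$, then $|y_j|\ge2^{|j-i|}$, while each neighboring value is at most $4\cdot2^{|j-i|}$ in absolute value. Hence $|e_j|\ge1/2$. Moreover, $\sum_i|\partial_j\Phi^{(i)}|\le C\sum_i2^{-|j-i|}\le C3^N$. For small $\epsilon$, the score $s_j$ thus has the sign of $e_j$, and the modes are linear. The interactions satisfy $|s_{jl}|\le C2^{-|j-l|/2}$. Neither $C$ nor $\epsilon$ depends on the size of the torus.

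Some range condition is also needed in C3. If the modes stay in a bounded interval, adding to the energy a smooth nonnegative function of $y_i$ that vanishes on that interval leaves them unchanged. Subsection 6-2 removes the global requirements of C3 for analytic fields.

## 4 Additive Spatial Modal Autoregression

We now solve the compatibility problem for additive models, allowing a link function.

**Theorem 4.1 (Additive Modes and Auto-Models).** *Assume C1 and C2. Suppose that $m_i=g_i\big(\sum_{j\in\mathcal N_i}h_{ij}(y_j)\big)$, where $g_i$ and $h_{ij}$ are $C^1$ diffeomorphisms of $\mathbb R$ and $g_i$ is increasing. Then there are constants $\mu_i$ and $b_{ij}=b_{ji}\ne0$, and increasing $C^2$ diffeomorphisms $T_i$ with $T_i(0)=0$, such that*
$$m_i=g_i(\xi_i),\qquad \xi_i=\mu_i+\sum_{j\in\mathcal N_i}b_{ij}T_j(y_j),$$
$$f_i(t\mid y)\propto\exp\Big\{\xi_iT_i(t)-\int_0^tg_i^{-1}(v)T_i'(v)\,dv\Big\}. \tag{4.1}$$

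Equation (4.1) is an auto-model of Besag (1974). Both of his assumptions, exponential-family conditionals and pairwise interaction, appear here as conclusions.

For a stationary field with the identity link, the theorem gives
$$m_i(y)=\mu+\sum_{k\in S}b_kT(y_{i+k}),\qquad b_k=b_{-k},\qquad s_i=T'(y_i)(y_i-m_i). \tag{4.2}$$
All additive components are multiples of one function, and that function also determines the error law. The corresponding energy has the form used by Hopfield (1984).

## 5 Estimation without Smoothing the Response

Let $Y$ be stationary and observed on a rectangle $I_{\mathbf n}$ with $\tilde n$ sites, all of whose sides tend to infinity. We assume neither mixing nor ergodicity. The likelihood supplied by Theorem 2.1 is combined with the coding method of Besag (1974). For mixing-free inference in fully specified Gibbs models, see Comets and Janžura (1998).

Fix a compact interval $J$ with zero in its interior. Put $Q=P+P$, and choose an integer $\ell$ such that the sets $i+Q$, $i\in\ell\mathbb Z^N$, are disjoint. Define
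$$\mathcal U=\{i\in\ell\mathbb Z^N: i+Q\subset I_{\mathbf n},\ Y_j\in J\text{ for all }j\in i+Q\},\qquad Z_i=(Y_{i+k})_{k\in P\setminus\{0\}}.$$
For a continuous function $u(t,z)$, let
$$\varphi_u(t\mid z)=\frac{e^{u(t,z)}}{\int_Je^{u(v,z)}dv},\qquad \mathcal L(u)=\sum_{i\in\mathcal U}\log\varphi_u(Y_i\mid Z_i).$$

### 5-1 Parametric Modal Autoregression

Suppose that $m_i(y)=m_{\theta^*}((y_{i+k})_{k\in S})$, where $\theta^*$ lies in an open subset $\Theta$ of a Euclidean space. No model is imposed on the errors beyond C1.

**C4.** The map $(\theta,z)\mapsto m_\theta(z)$ is $C^3$, and each $m_\theta$ satisfies C3. On $\mathcal Z=\{z\in J^S:m_{\theta^*}(z)\in J\}$, the components of $\partial_\theta m_{\theta^*}$ are linearly independent functions, and $m_\theta=m_{\theta^*}$ only if $\theta=\theta^*$.

Let $\Psi_\theta(t,z)$ be (2.3) at the origin, computed from $m_\theta$, with $t=y_0$. It is defined whether or not $m_\theta$ is compatible. By stationarity, the constants in Theorem 2.1(i) have a common value $\beta^*$. For $\eta=(\beta,\theta)$, put
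$$u_\eta(t,z)=-\beta\int_0^t\Psi_\theta(v,z)\,dv.$$
Let $\hat\eta$ maximize $\mathcal L(u_\eta)$ over a compact subset of $(0,\infty)\times\Theta$ that contains $\eta^*=(\beta^*,\theta^*)$ in its interior. Let $\Sigma_\eta(z)$ be the covariance matrix of $\partial_\eta u_\eta(\cdot,z)$ under $\varphi_{u_\eta}(\cdot\mid z)$.

**Theorem 5.1 (Root-$n$ Estimation of the Mode).** *For every stationary field satisfying C1, C2 and C4, we have $\hat\eta-\eta^*=O_p(\tilde n^{-1/2})$ and*
$$\Big\{\sum_{i\in\mathcal U}\Sigma_{\hat\eta}(Z_i)\Big\}^{1/2}(\hat\eta-\eta^*)\xrightarrow{d}N(0,I).$$

The estimator needs no bandwidth, and its limit has no bias term.

### 5-2 Additive Modal Autoregression

Suppose that the modal function $m^*$ is additive and satisfies C3. It then has the form (4.2), with a true triple $(T^*,\mu^*,b^*)$.

Fix $r\ge2$. Let $\mathcal A$ consist of the triples $(T,\mu,b)$ with $T(0)=0$ for which $|\mu|$, $\max_k|b_k|$ and the Hölder norm $\|T\|_{C^r(J)}$ are at most a given constant. To each triple attach
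$$m(z)=\mu+\sum_{k\in S}b_kT(z_k),\qquad u(t,z)=T(t)\{m(z)-t\}+\int_0^tT(v)\,dv.$$
Put $\epsilon_n=\tilde n^{-r/(2r+1)}$. Maximize $\mathcal L(u)$ over a smallest $\epsilon_n$-net of $\mathcal A$ in the supremum distance, and let $\hat m$ be the resulting modal function.

**Theorem 5.2 (Additive Rate).** *For every stationary field satisfying C1–C3 with an additive mode whose triple belongs to $\mathcal A$,*
$$\|\hat m-m^*\|_{L^2(J^S)}=O_p(\tilde n^{-r/(2r+1)}).$$

This is the rate of Stone (1985) for additive mean regression. Theorem 4.1 guarantees smoothness $r=2$, which gives $\tilde n^{-2/5}$. The gain over the kernel rates comes from the Markov property, which Wang and Yao do not assume. We do not claim efficient constants, a matching lower bound for Theorem 5.2, or a fast algorithm for its estimator.

## 6 Extended Models

Identification needs neither a regular lattice nor global monotonicity.

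### 6-1 Irregular Sites

Let the sites form a locally finite graph, and let $B(i)$ consist of $i$ and its neighbors. In C1, index the potential by the cliques of the graph. Suppose that some edges, called *active*, form a connected spanning subgraph. Let $m_i$ depend only on the set $\mathcal N_i$ of active neighbors of $i$.

Two active edges $\{i,j\}$ and $\{i,k\}$ are *linked* if some $l\in\mathcal N_i$ lies outside $B(j)\cup B(k)$. We replace C2 by the following condition.

**C2′.** There is a finite sequence of active edges, each linked to the next, such that no site belongs to $B(v)$ for all their endpoints $v$.

The condition has to hold at only one place in the graph. When all edges are active, it holds in these two cases.

1. *The graph has no triangles and has two adjacent sites $i,j$ of degree at least three.* Use edges $\{k,i\},\{i,j\},\{j,k'\}$ with $k\ne j$ and $k'\ne i$. This covers every rectangular grid of size at least $2\times3$.
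2. *The graph has two adjacent sites $i,j$, each of whose neighbors form a chordless cycle of length at least five.* Consecutive spokes are linked, so go around $i$ and then around $j$. A site in all the sets $B(v)$ would have to equal both $i$ and $j$. This case applies to adjacency graphs of planar maps.

### 6-2 Analytic Fields with Multimodal Conditionals

For analytic fields, C3 can be replaced by a local condition.

**C3′.** The potentials are real analytic. Each $m_i$ is defined on some nonempty open set $U_i\subset\mathbb R^{\mathcal N_i}$, where it is $C^1$ with nonzero partial derivatives. It is a local mode of $f_i(\cdot\mid y)$ whenever $y_{\mathcal N_i}\in U_i$.

Under C3′, the set $M_i$ in (2.2) is restricted to $y_{\mathcal N_i}\in U_i$.

**Theorem 6.1 (General Identification).** *Let two fields satisfy C1, either on $\mathbb Z^N$ with C2 or on a graph with C2′. Suppose that they share modal functions satisfying C3, or that both satisfy C3′ with the same $(U_i,m_i)$. Then there is a constant $\beta>0$ such that $\tilde f_\Lambda\propto f_\Lambda^{\,\beta}$ for all finite $\Lambda$.*

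On a finite graph this determines the joint density up to a power. In the analytic case the conditional densities may have several peaks and heavy tails, and the global mode may be bounded or discontinuous. One branch of local modes, on arbitrarily small open sets, still determines everything but $\beta$.

## 7 Technical Proofs

We say that a function is *free of* $y_l$ if it does not depend on that coordinate. Lemmas 1 and 2 hold in every setting of Theorem 6.1. Under C3′, the function $F$ and all score systems below are taken to be analytic.

**Lemma 1.** *Let $F$ be a function of finitely many coordinates that vanishes on $M_i$ and is free of $y_l$ for some $l\in\mathcal N_i$. Then $F\equiv0$.*

*Proof.* Under C3, we have $F(y)=F(\pi_{i,l}y)=0$. Under C3′, work in a finite set of coordinates containing $i$, $\mathcal N_i$ and those of $F$. Since $\partial_lm_i\ne0$, the inverse function theorem shows that deleting coordinate $l$ maps $M_i$ onto a nonempty open set. The analytic function $F$ vanishes there, and hence everywhere. □

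**Lemma 2.** *Let a score system satisfy (2.2). Then*
$$s_{ij}=-s_{ii}\,\partial_jm_i\quad\text{on }M_i,\qquad j\ne i. \tag{7.1}$$
*If $s_{ij}\equiv0$ for a single pair with $j\in\mathcal N_i$, then the whole system is zero.*

*Proof.* Differentiating (2.2) gives (7.1). If $s_{ij}\equiv0$, then $s_i$ is free of $y_j$, so $s_i\equiv0$ by Lemma 1. For every $k\in\mathcal N_i$, (2.1) now shows that $s_k$ is free of $y_i$, so $s_k\equiv0$ as well. Connectedness completes the proof. □

The scores of a field are not identically zero, since $f_i$ is integrable. For a field, therefore, $s_{ij}\not\equiv0$ whenever $j\in\mathcal N_i$.

**Lemma 3.** *Assume C2, and either C3 or C3′. In any score system satisfying (2.2), $s_i$ depends only on the coordinates in $i+P$.*

*Proof.* Let $\lambda'$ be any linear functional injective on $\mathbb Z^N$, and let $p'$ maximize it over $S$. The differences $j-i$ with $s_{ij}\not\equiv0$ form a finite set, which we may assume nonempty. Choose such a pair maximizing $\lambda'(j-i)$, and suppose that $\lambda'(j-i)>\lambda'(p')$.

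Then $j\notin\mathcal N_i\cup\{i\}$, so $s_{ij}=0$ on $M_i$ by (7.1). Since $\lambda'(j-(i-p'))>\lambda'(j-i)$, maximality shows that $s_j$ is free of $y_{i-p'}$. So is $s_{ij}=\partial_is_j$. Lemma 1 gives $s_{ij}\equiv0$, a contradiction.

Every such difference thus satisfies $\lambda'(j-i)\le\max_S\lambda'$. The functionals $\lambda'$ are dense, so $j-i\in\mathrm{conv}(S)$. □

**Lemma 4.** *Let $Y$ be stationary and satisfy C1–C3, and put $\nu=|\mathcal U|$. Then $\tilde n/\nu=O_p(1)$. Moreover, $\mathcal U$ is measurable with respect to a $\sigma$-field $\mathcal G_{\mathbf n}$ given which:*

*(a) the vectors $(Y_i,Z_i)$, $i\in\mathcal U$, are independent, with densities on $J^P$ between fixed constants $c,C>0$;*

*(b) the conditional density of $Y_i$ given $Z_i$ is $\varphi_{u^*}$, where $\partial_tu^*=-s_0$.*

*Proof.* The finite-dimensional laws have positive densities and the scores are continuous. Stationarity therefore makes the $s_i$ translates of $s_0$.

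Consider the blocks $i+P$ with $i\in\ell\mathbb Z^N$ and $i+Q\subset I_{\mathbf n}$. Let $\mathcal G_{\mathbf n}$ be generated by all variables outside these blocks and by the events $\{Y_{i+P}\in J^P\}$. It determines $\mathcal U$.

By Lemma 3, the scores of the sites in $i+P$ depend only on $i+Q$, which meets no other block. The blocks are thus independent given the outside variables. They remain so after conditioning on events that each concern one block. For $i\in\mathcal U$, the log-density of the block on $J^P$ has partial derivatives bounded by $\max_{j\in P}\sup_{J^Q}|s_j|$. This proves (a). Its derivative in $y_i$ is $-s_i$, which proves (b).

Let $E=\{Y_Q\in J^Q\}$. By the mean ergodic theorem, $\ell^N\nu/\tilde n$ converges in $L^2$ to $\zeta=\Pr(E\mid\mathcal I)$, where $\mathcal I$ is the $\sigma$-field of events invariant under $\ell\mathbb Z^N$. Every nonzero translate of $E$ by $\ell\mathbb Z^N$ involves only sites outside $Q$. Hence $\zeta$ is almost surely a function of those sites. Now
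$$\Pr(E\cap\{\zeta=0\})=\mathbb E(\zeta1\{\zeta=0\})=0,$$
whereas $\Pr(E\mid Y_j,\,j\notin Q)>0$ by C1. Thus $\zeta>0$ almost surely, and $\tilde n/\nu=O_p(1)$. □

### 7-1 Proof of Theorem 2.1

Let $(s_i)$ be any score system satisfying (2.2), and put $w_i=s_{i,i+p}$. By Lemma 3 and (2.1), $s_{ij}$ depends only on $(i+P)\cap(j+P)$. In particular, $w_i$ depends only on $i+D$. If $k\in S$ and $\lambda(k)>0$, then $\pm(p+k)\notin P$, and so
$$s_{i,i+k}\text{ is free of }y_{i-p},\qquad s_{i,i-k}\text{ is free of }y_{i+p}. \tag{7.2}$$

Apply (7.1) at the point $\pi_{i,i-p}y$, with $j=i+p$ and with $j=i+q$. By (7.2), moving from $y$ to this point changes neither mixed derivative. Therefore, for every $y$,
$$w_i(y)=s_{i,i+q}(y)\,\frac{\partial_{i+p}m_i}{\partial_{i+q}m_i}(\pi_{i,i-p}y).$$
Repeat the argument at the site $i+q$, with its neighbors $i$ and $i+q-p=i-d$. Since $s_{i+q,i-d}=w_{i-d}$, we obtain
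$$s_{i,i+q}(y)=w_{i-d}(y)\,\frac{\partial_im_{i+q}}{\partial_{i-d}m_{i+q}}(\pi_{i+q,i+q+p}y).$$
Every slope has constant sign. Hence $w_i=\pm R_iw_{i-d}$, with a sign that does not depend on $y$.

Iterate this identity $L$ times at $y^{[i]}$. The function $w_{i-Ld}$ depends only on coordinates outside $i+D$, where $y^{[i]}$ is zero. Thus
$$w_i(y)=w_i(y^{[i]})=\pm w_{i-Ld}(0)\,W_i(y).$$
Since $s_i(\pi_{i,i+p}y)=0$, we also have
$$s_i(y)=\int_{\sigma_i(y)}^{y_{i+p}}w_i(y)\big|_{y_{i+p}=v}\,dv. \tag{7.3}$$
It follows that $s_i=\beta_i\Psi_i$ for a real constant $\beta_i$. If $\beta_i\le0$, the conditional density would be everywhere at least its value at $m_i$, and would not be integrable. This proves (i).

For (ii), part (i) gives $\tilde s_i=\gamma_is_i$ with constants $\gamma_i>0$. By (2.1), $(\gamma_i-\gamma_j)s_{ij}\equiv0$. Lemma 2 then gives $\gamma_i=\gamma_j$ for $j\in\mathcal N_i$. Since $S$ generates $\mathbb Z^N$, all the $\gamma_i$ equal one constant $\beta$. The gradient of $\log f_\Lambda$ in $y_\Lambda$ is $-(s_i)_{i\in\Lambda}$, so (ii) follows.

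For necessity in (iii), the argument above gives $s_i=\beta_i\Psi_i$. A unique minimum at $m_i$ forces $\beta_i>0$, and (2.1) becomes (2.4).

For sufficiency, we use the Möbius inversion of Grimmett (1973). Put $s_i=\beta_i\Psi_i$. By (2.4) and the Poincaré lemma, there is a function $H$ on finitely supported configurations, $C^2$ in any finite set of coordinates, with $H(0)=0$ and $\partial_iH=s_i$. Define
$$\Phi_A(y_A)=\sum_{B\subset A}(-1)^{|A\setminus B|}H(y_B,0).$$
If $A$ contains distinct sites $i,j$ with $s_{ij}\equiv0$, then $\Phi_A$ is a sum of mixed differences of $H$ in $y_i$ and $y_j$, and so it vanishes. The potential therefore has finite range. Möbius inversion gives $\sum_{A\ni i}\partial_i\Phi_A=s_i$. This has the sign of $y_i-m_i$, so $m_i$ is the unique minimizer. □

### 7-2 Proof of Theorem 2.2

By the definition of $\sigma_i$,
$$y_i-m_i(y)=\int_{y_{i+p}}^{\sigma_i(y)}\partial_{i+p}m_i(y)\big|_{y_{i+p}=v}\,dv.$$
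Comparison with (2.3) gives, off $M_i$,
$$\frac{\inf W_i}{\sup|\partial_{i+p}m_i|}\le\frac{\Psi_i}{y_i-m_i}\le\frac{\sup W_i}{\inf|\partial_{i+p}m_i|}.$$
The function $W_i$ is a product of $4L$ absolute slopes or their reciprocals. The two bounds therefore differ by a factor of at most $K$. Hence $\tau_i\le s_i/(y_i-m_i)\le K\tau_i$ for some $\tau_i>0$, and integration gives the density bounds.

These bounds place both of the numbers
$$A_\pm=\int_0^\infty x\,\frac{f_i(m_i\pm x\mid y)}{f_i(m_i\mid y)}\,dx$$
in $[1/(K\tau_i),1/\tau_i]$. Thus $|A_+-A_-|/(A_++A_-)\le(K-1)/(K+1)$, which is the second claim.

For linear modes, take $\kappa=1$. Then $s_i=\tau_i(y_i-m_i)$, and (2.1) gives $\tau_ib_{ij}=\tau_jb_{ji}$. □

### 7-3 Proof of Theorem 4.1

The hypotheses imply C3. For $j\in\mathcal N_i$, put $A_{ij}=-s_{ij}/h_{ij}'(y_j)$. For fixed $i$, these functions agree on $M_i$ by (7.1).

Those with $\lambda(j-i)>0$ are free of $y_{i-p}$ by (7.2). By Lemma 1 they coincide everywhere, with common value $A_i^+$. Since $A_i^+=A_{i,i+p}$, it depends only on $i+D$, and hence only on sites $l$ with $\lambda(l)\ge\lambda(i)$. In the same way, the remaining $A_{ij}$ equal one function $A_i^-$, which depends only on sites with $\lambda(l)\le\lambda(i)$.

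By (2.1),
$$A_i^+\,h_{i,i+q}'(y_{i+q})=A_{i+q}^-\,h_{i+q,i}'(y_i).$$
The right side is free of $y_{i+p}$, because $\lambda(p)>\lambda(q)$. Hence $A_i^+-A_i^-$ is free of $y_{i+p}$. It vanishes on $M_i$, so it is zero by Lemma 1. The common function can depend only on $y_i$, and we call it $\alpha_i(y_i)$.

Equation (7.3) now gives
$$s_i=\alpha_i(y_i)\Big\{g_i^{-1}(y_i)-\sum_{j\in\mathcal N_i}h_{ij}(y_j)\Big\}. \tag{7.4}$$
By Theorem 2.1(i), $\alpha_i>0$. Subtracting (7.4) at two different values of the sum shows that $\alpha_i$ is $C^1$. Equation (2.1) reads
$$h_{ij}'(y_j)/\alpha_j(y_j)=h_{ji}'(y_i)/\alpha_i(y_i),$$
so both sides equal a nonzero constant $b_{ij}=b_{ji}$.

Put $T_i(t)=\int_0^t\alpha_i$ and $\mu_i=\sum_jh_{ij}(0)$. Then $h_{ij}=h_{ij}(0)+b_{ij}T_j$, and integrating (7.4) gives (4.1). In the stationary case the $s_i$ and $m_i$ are translates of $s_0$ and $m_0$, which yields (4.2). □

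### 7-4 Proof of Theorem 5.1

By the implicit function theorem, the maps $\pi_{i,j}$ are $C^3$ in $(\theta,y)$. Hence $\Psi_\theta$ is jointly $C^2$. The function $\log\varphi_{u_\eta}$ and its first two derivatives in $\eta$ are therefore bounded and uniformly continuous on the compact set under consideration. By Theorem 2.1(i), we may take $u^*=u_{\eta^*}$ in Lemma 4.

*Identifiability.* Suppose that $\varphi_{u_\eta}=\varphi_{u^*}$ on $J^P$. Then $\beta\Psi_\theta=\beta^*\Psi_{\theta^*}$ there. Comparing zero sets gives $m_\theta=m_{\theta^*}$ on $\mathcal Z$. Thus $\theta=\theta^*$, and then $\beta=\beta^*$. The integrated Kullback–Leibler divergence
$$\Delta(\eta)=\int_{J^P}\varphi_{u^*}\log(\varphi_{u^*}/\varphi_{u_\eta})$$
is consequently continuous and vanishes only at $\eta^*$.

*Nonsingular information.* Suppose that $(a,v)$ is a null vector of $\int\Sigma_{\eta^*}(z)\,dz$. Then $(a,v)^T\partial_\eta u_{\eta^*}$ is constant in $t$, so
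$$a\Psi_{\theta^*}+\beta^*v^T\partial_\theta\Psi_{\theta^*}=0\quad\text{on }J^P.$$
On the surface $t=m_\theta(z)$, formula (2.3) gives
$$\Psi_\theta=0,\qquad \partial_t\Psi_\theta=W_0/|\partial_pm_\theta|>0,\qquad \partial_\theta\Psi_\theta=-\partial_t\Psi_\theta\,\partial_\theta m_\theta.$$
Hence $v^T\partial_\theta m_{\theta^*}=0$ on $\mathcal Z$. Condition C4 gives $v=0$, and then $a=0$.

*Limit distribution.* Condition on $\mathcal G_{\mathbf n}$. The estimates below are uniform over the conditional laws allowed by Lemma 4, and $\nu\to\infty$ in probability.

The expectation of $\mathcal L(u_\eta)-\mathcal L(u^*)$ is at most $-c\nu\Delta(\eta)$. By equicontinuity and Chebyshev's inequality on a finite net, the deviation from this expectation is $o_p(\nu)$ uniformly in $\eta$. Thus $\hat\eta$ is consistent.

The gradient $G$ of $\mathcal L(u_\eta)$ at $\eta^*$ is a sum of independent, bounded, centered vectors. Its covariance is
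$$\Omega=\sum_{i\in\mathcal U}\mathbb E\{\Sigma_{\eta^*}(Z_i)\mid\mathcal G_{\mathbf n}\}.$$
By the previous step and Lemma 4(a), the eigenvalues of $\Omega$ lie between two positive multiples of $\nu$. The Lindeberg theorem gives $\Omega^{-1/2}G\xrightarrow{d}N(0,I)$.

The expected Hessian at $\eta^*$ is $-\Omega$. By consistency, uniform continuity and Chebyshev's inequality, the Hessian equals $-\Omega+o_p(\nu)$ uniformly on the segment from $\eta^*$ to $\hat\eta$. Likewise, $\sum_i\Sigma_{\hat\eta}(Z_i)=\Omega+o_p(\nu)$. Expanding the first-order condition gives
$$\hat\eta-\eta^*=\Omega^{-1}G+o_p(\nu^{-1/2}).$$
Both claims follow, since $\tilde n/\nu=O_p(1)$. □

### 7-5 Proof of Theorem 5.2

For a triple in $\mathcal A$, let $v$ be $u-u^*$ minus its average over $t\in J$. Put $\delta(u)=\|v\|_{L^2(J\times J^S)}$. Constants below may depend on $\mathcal A$ and on the true field.

*Rate for the likelihood.* For fixed $z$, let $\Gamma(x)=\log\int_Je^{u^*+xv}dt$, $0\le x\le1$. Then $\Gamma''(x)$ is the variance of $v$ under a density bounded above and below. It is therefore comparable to $\int_Jv^2dt$. Under $\varphi_{u^*}$, the variable
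$$\log(\varphi_u/\varphi_{u^*})=v-\Gamma(1)+\Gamma(0)$$
has mean $-\int_0^1(1-x)\Gamma''(x)\,dx$ and second moment at most $C\int_Jv^2dt$. By Lemma 4, given $\mathcal G_{\mathbf n}$, each summand of $\mathcal L(u)-\mathcal L(u^*)$ is thus bounded, has mean between $-C\delta(u)^2$ and $-c\delta(u)^2$, and has second moment at most $C\delta(u)^2$.

The map from triples to $u$ is Lipschitz in the supremum distance. The net therefore contains some $u^\circ$ with $\delta(u^\circ)\le C\epsilon_n$. For large $A$ and any $u$ with $\delta(u)\ge A\epsilon_n$, Bernstein's inequality gives
$$\Pr\{\mathcal L(u)\ge\mathcal L(u^\circ)\mid\mathcal G_{\mathbf n}\}\le e^{-c\nu A^2\epsilon_n^2}.$$
A Hölder ball of order $r$ on an interval has supremum-norm covering number at most $\exp(C\epsilon^{-1/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The net thus has at most $\exp(C\tilde n\epsilon_n^2)$ points. A union bound and $\tilde n/\nu=O_p(1)$ show that the maximizer satisfies $\delta(\hat u)=O_p(\epsilon_n)$.

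*Passage to the mode.* It remains to prove that $\|m-m^*\|_{L^2(J^S)}\le C\delta$ throughout $\mathcal A$, where $\delta=\delta(u)$. By boundedness, we need only consider small $\delta$.

Fix a nonzero smooth function $\psi\ge0$ supported in the interior of $J$. Put $a_j=\int t^j\psi(t)T'(t)\,dt$ for $0\le j\le3$. These numbers are bounded over $\mathcal A$. Since $\partial_tu=T'(t)(m-t)$, integration by parts gives
$$-\int_Ju(t,z)\,(t^j\psi)'(t)\,dt=a_jm(z)-a_{j+1}.$$
The left side is unchanged when a function of $z$ is added to $u$. Hence, in $L^2(J^S)$,
$$a_jm-a_{j+1}=a_j^*m^*-a_{j+1}^*+O(\delta),\qquad j=0,1,2. \tag{7.5}$$

Let $\bar m$ be $m$ minus its average over $J^S$. Centering (7.5) gives $a_j\bar m=a_j^*\bar m^*+O(\delta)$. Here $\bar m^*\ne0$ and $a_0^*>0$, so $\gamma=a_0/a_0^*$ is bounded away from zero in absolute value. Eliminating $\bar m$ between the equations for $0$ and $j$ yields
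$$a_j=\gamma a_j^*+O(\delta),\qquad j=0,1,2.$$
Substitution in (7.5) gives
$$a_j^*(\gamma m-m^*)=(\gamma-1)a_{j+1}^*+O(\delta),\qquad j=0,1.$$
Eliminating $\gamma m-m^*$, we get $(\gamma-1)(a_0^*a_2^*-a_1^{*2})=O(\delta)$. The second factor is positive by the Cauchy–Schwarz inequality, because $T^{*\prime}>0$. Thus $\gamma=1+O(\delta)$, and the equation for $j=0$ gives $m=m^*+O(\delta)$. □

### 7-6 Proof of Theorem 6.1

We first reduce the lattice to the graph case. By Lemma 3, both score systems depend only on the sets $B(i)=i+P$. Consider the active edges
$$\{0,p\},\ \{0,q\},\ \{-d,-d+p\},\ \{-d,-d+q\},\ \{-2d,-2d+p\},\ \dots$$
The first two are linked through $l=-p$. The second and third share the site $q$ and are linked through $l=q+p$. The pattern repeats by translation, so a long enough initial segment satisfies C2′.

Now take a sequence as in C2′, and write $s_e=s_{ij}$ for $e=\{i,j\}$. This function depends only on $B(i)\cap B(j)$. Let $e=\{i,j\}$ and $e'=\{i,k\}$ be linked through $l$. The function $\tilde s_es_{e'}-\tilde s_{e'}s_e$ is free of $y_l$, and it vanishes on $M_i$ by (7.1). Lemma 1 gives
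$$\tilde s_e\,s_{e'}\equiv\tilde s_{e'}\,s_e. \tag{7.6}$$
By Lemma 2, no $s_e$ is identically zero. By C2′, for each site $v$ there is an edge $e$ in the sequence such that both $s_e$ and $\tilde s_e$ are free of $y_v$.

Under C3, evaluating (7.1) at $\pi_{i,l}y$ shows that $s_e$ and $s_{e'}$ have the same zeros. All edges of the sequence thus share one zero set. Membership in it depends on finitely many coordinates and is unaffected by changing any one of them. It is not the whole space, so it is empty. By (7.6), the ratio $\tilde s_e/s_e$ is the same for all edges of the sequence. It is therefore free of every coordinate and equals a constant $\beta$.

Under C3′, choose an open box, in the finitely many coordinates involved, on which none of the nonzero analytic functions $s_e$ vanishes. The same argument makes the common ratio a constant $\beta$ on this box. Analyticity extends $\tilde s_e=\beta s_e$ to all configurations.

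In either case, $(\tilde s_i-\beta s_i)$ is a score system satisfying (2.2) whose mixed derivative vanishes on an active edge. By Lemma 2 it is zero. Hence $\tilde f_\Lambda\propto f_\Lambda^{\,\beta}$ for all finite $\Lambda$. Since $f_i$ and $f_i^{\,\beta}$ are both integrable over $\mathbb R$, we must have $\beta>0$. □

## Bibliography

Arnold, B. C., Castillo, E., and Sarabia, J. M. (2008). Bivariate Distributions Characterized by One Family of Conditionals and Conditional Percentile or Mode Functions. *Journal of Multivariate Analysis*, 99, 1383-1392.

Babichenko, Y. and Tamuz, O. (2016). Graphical Potential Games. *Journal of Economic Theory*, 163, 889-899.

Besag, J. (1974). Spatial Interaction and the Statistical Analysis of Lattice Systems. *Journal of the Royal Statistical Society Series B*, 36, 192-236.

Brook, D. (1964). On the Distinction between the Conditional Probability and the Joint Probability Approaches in the Specification of Nearest-Neighbour Systems. *Biometrika*, 51, 481-483.

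Comets, F. and Janžura, M. (1998). A Central Limit Theorem for Conditionally Centred Random Fields with an Application to Markov Fields. *Journal of Applied Probability*, 35, 608-621.

Fels, M. E. (1996). The Inverse Problem of the Calculus of Variations for Scalar Fourth-Order Ordinary Differential Equations. *Transactions of the American Mathematical Society*, 348, 5007-5029.

Grimmett, G. R. (1973). A Theorem about Random Fields. *Bulletin of the London Mathematical Society*, 5, 81-84.

Gubbiotti, G. (2019). On the Inverse Problem of the Discrete Calculus of Variations. *Journal of Physics A*, 52. arXiv:1808.09086.

Gubbiotti, G. (2020). Lagrangians and Integrability for Additive Fourth-Order Difference Equations. *European Physical Journal Plus*, 135. arXiv:1910.11458.

Hopfield, J. J. (1984). Neurons with Graded Response Have Collective Computational Properties like Those of Two-State Neurons. *Proceedings of the National Academy of Sciences*, 81, 3088-3092.

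Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the Mode. *Journal of Econometrics*, 170, 92-101.

Lee, M.-J. (1989). Mode Regression. *Journal of Econometrics*, 42, 337-349.

Morris, S. and Ui, T. (2004). Best Response Equivalence. *Games and Economic Behavior*, 49, 260-287.

Romano, J. P. (1988). On Weak Convergence and Optimality of Kernel Density Estimates of the Mode. *The Annals of Statistics*, 16, 629-647.

Stone, C. J. (1985). Additive Regression and Other Nonparametric Models. *The Annals of Statistics*, 13, 689-705.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, T. and Yao, W. (to appear). Nonparametric Spatial Modeling towards the Mode, with Supplementary Material. *Statistica Sinica*. doi:10.5705/ss.202024.0339.

Yao, W. and Li, L. (2014). A New Regression Model: Modal Linear Regression. *Scandinavian Journal of Statistics*, 41, 656-671.
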